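\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Diffusion on correlation matrices and a stochastic Schoenberg theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic correlation models are often specified for two assets. We determine which scalar diffusion models extend to any number of assets. Call a time-homogeneous Markov process with continuous paths in $[-1,1]$ extendable if copies of it, started at the entries of any positive definite correlation matrix of any size, can be coupled at each fixed time so that they again form a correlation matrix. With no further regularity assumption, we prove that a process is extendable if and only if, from interior starting points, it solves
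$d\rho_t=\sum_{k\ge0}c_k\rho_t^k\,dt+\sigma(1-\rho_t^2)\,dW_t$
with $c_k\ge0$ for $k\ne1$, $c_3\ge\sigma^2/2$ and $\sum_kc_k\le0$. In particular, Fisher's $z$-transform must have constant volatility. Each such process is the pair marginal of a family of matrix diffusions that is consistent under removal and relabelling of assets. This family is unique among consistent Markov families with continuous covariation rates. We also classify the extendable models with finitely many asset classes, and give a polynomial bound on the number of assets that a Jacobi model can accommodate. If all initial states are allowed, the von Mises correlation model fails for three assets and the circular Brownian model for five.
\end{abstract}

\noindent{\it Keywords:} Stochastic correlation, Positive definite functions, Spherical designs, von Mises process, Quantitative Finance

\section{Introduction}\label{sec:intro}

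The correlation coefficient of a large normal sample has a standard deviation proportional to $1-\rho^2$. Pearson and Filon (1898) found this formula, together with the covariance between any two entries of a sample correlation matrix. Fisher (1921) removed the dependence on $\rho$ by the transformation $z=\artanh\rho$. These are facts about Gaussian sampling, and at first sight they place no restriction on how a correlation may move in time.

Models of time-varying correlation in finance have accordingly been chosen for their range and their tractability. Common choices are the Jacobi process
\begin{equation}\label{eq:jacobi}
d\rho_t=\kappa(\bar\rho-\rho_t)\,dt+s\sqrt{1-\rho_t^2}\,dW_t
\end{equation}
and the hyperbolic tangent of a mean-reverting diffusion; see van Emmerich (2006) and Teng, Ehrhardt and G\"unther (2016). Majumdar and Laha (2024) set $\rho_t=\cos\theta_t$, with $\theta_t$ a circular Brownian motion or the von Mises process of Kent (1978). They name higher-dimensional versions and multi-asset pricing as directions for further work.

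With more than two assets, the pairwise correlations must together form a positive semidefinite matrix. One would like to fit a model to pairs, start it at whatever correlation matrix is observed today, and add assets without changing the model of those already present. Which scalar processes permit this?

In this article we answer the question for all time-homogeneous Markov processes with continuous paths. The processes that work for every number of assets and every positive definite initial matrix are exactly the solutions of
\[
d\rho_t=b(\rho_t)\,dt+\sigma(1-\rho_t^2)\,dW_t ,
\]
where $b$ is a power series whose coefficients satisfy explicit inequalities. Positive semidefiniteness thus forces Fisher's $z$ to have constant volatility. For consistent Markov families of matrix processes with continuous covariation rates, it forces the whole Pearson--Filon covariance. The Jacobi and circular models are excluded, and we bound the number of assets at which they fail.

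The reason is geometric. Represent the assets by many unit vectors in $\R^r$, and split a small random deformation of these vectors into a linear map and a remainder. The drift bounds the mean square of the remainder, uniformly in $r$. The tangential part of the remainder is spread over $r-1$ directions, so a typical pair does not feel it when $r$ is large. What is left is a linear map followed by rescaling to unit length, which has the Pearson--Filon covariance. The rescaling is cubic to first order, and this forces a cubic term in the drift.

Three earlier lines of work are close to ours. Schoenberg (1942) and Rudin (1959) characterized the deterministic functions that preserve positive semidefiniteness when applied entrywise; Belton et al.\ (2019) survey that subject. Our main theorem is a counterpart for diffusions, and its proof starts from their result. Ahdida and Alfonsi (2013) constructed a matrix diffusion with Jacobi entries, under a sufficient condition that requires the mean reversion to grow linearly with the dimension. We show that polynomial growth is necessary for every coupling that can start from an arbitrary matrix. Li, Nica and Roy (2022) obtained particular members of our family, together with their matrix versions, as limits of deep neural networks. The matrix noise that we use is theirs, and goes back to Brownian motion on positive definite matrices (Norris, Rogers and Williams, 1986). Our main contribution is the converse, that no other noise is possible, and the exact description of the drifts that can accompany it.

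Section \ref{sec:class} states the classification and describes the matrix process. Section \ref{sec:finite} gives bounds for a finite number of factors or assets. Section \ref{sec:app} applies the results to models in use, and Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{Extendable Correlation Diffusions}\label{sec:class}

We begin with notation and one known result. Let $\Cor_n$ be the set of $n\times n$ correlation matrices $R=(\rho_{ij})$. Let $\Cor_n^+$ consist of the positive definite ones, and $\Cor_n^\circ$ of those whose off-diagonal entries lie in $(-1,1)$. We write $A\succeq0$ if $A$ is positive semidefinite, $\one$ for a vector of ones, and $\|\cdot\|$ for the Frobenius norm. Entrywise products and powers are written $A\circ B$ and $A^{\circ k}$. By the Schur product theorem they preserve positive semidefiniteness.

\begin{lemma}[Schoenberg, 1942; Rudin, 1959]\label{lem:schoenberg}
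Let $f:(-1,1)\to\R$ be any function such that $(f(A_{ij}))\succeq0$ for every $A\succeq0$, of any size, with entries in $(-1,1)$. Then $f$ is a convergent power series with nonnegative coefficients.
\end{lemma}

For unit vectors $x,y$, define the symmetric traceless matrix
\[
H(x,y)=\tfrac12(xy^\top+yx^\top)-\tfrac12(x\cdot y)(xx^\top+yy^\top).
\]
If $R$ is the Gram matrix of $x_1,\dots,x_n$, the Pearson--Filon covariance is
\begin{align*}
\Pi_{ij,kl}(R)&=2\tr\bigl(H(x_i,x_j)H(x_k,x_l)\bigr)\\
&=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}
-\rho_{ij}(\rho_{ik}\rho_{il}+\rho_{jk}\rho_{jl})
-\rho_{kl}(\rho_{ik}\rho_{jk}+\rho_{il}\rho_{jl})\\
&\qquad+\tfrac12\rho_{ij}\rho_{kl}(\rho_{ik}^2+\rho_{il}^2+\rho_{jk}^2+\rho_{jl}^2).
\end{align*}
In particular $\Pi_{ij,ij}=(1-\rho_{ij}^2)^2$.

\subsection{The classification}

A \emph{correlation diffusion} is a time-homogeneous Markov process with continuous paths in $[-1,1]$, which can be started at any point. We denote its transition function by $P_t(\rho,\cdot)$. A process on $(-1,1)$ is included by making $\pm1$ absorbing. We do not assume that the process is Feller or that it solves an SDE.

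\begin{definition}\label{def:ext}
A correlation diffusion is \emph{$n$-extendable} if, for every $R\in\Cor_n^+$ and $t>0$, there is a random matrix $R'\in\Cor_n$ such that $R'_{ij}$ has law $P_t(\rho_{ij},\cdot)$ for all $i\ne j$. It is \emph{extendable} if it is $n$-extendable for all $n$.
\end{definition}

The coupling may depend on $n$, $R$ and $t$ in any way.

\begin{theorem}\label{thm:main}
A correlation diffusion is extendable if and only if there are constants $\sigma\ge0$ and $c_0,c_1,\dots$ with
\begin{equation}\label{eq:cond}
c_k\ge0\quad(k\ne1),\qquad c_3\ge\frac{\sigma^2}{2},\qquad \sum_{k\ge0}c_k\le0,
\end{equation}
such that, from every starting point in $(-1,1)$, it has the law of the solution of
\begin{equation}\label{eq:scalar}
d\rho_t=b(\rho_t)\,dt+\sigma(1-\rho_t^2)\,dW_t,\qquad b(\rho)=\sum_{k\ge0}c_k\rho^k .
\end{equation}
This solution never reaches $\pm1$.
\end{theorem}
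\begin{proof}
This is the case $q=1$ of Theorem \ref{thm:classes}, proved in Appendix \ref{app:main}.
\end{proof}

\subsection{Several asset classes}

An equity--currency pair need not behave like a pair of equities. Suppose that there are $q$ classes, with a correlation diffusion $P^{\alpha\beta}=P^{\beta\alpha}$ for each $\alpha,\beta\in\{1,\dots,q\}$. We call this family extendable if Definition \ref{def:ext} holds for every $n$ and every assignment $i\mapsto\alpha(i)$ of classes to assets, with $R'_{ij}$ having law $P_t^{\alpha(i)\alpha(j)}(\rho_{ij},\cdot)$.

\begin{theorem}\label{thm:classes}
The family $(P^{\alpha\beta})$ is extendable if and only if there are a constant $\sigma\ge0$ and symmetric $q\times q$ matrices $C_0,C_1,\dots$ with
\begin{equation}\label{eq:condq}
\begin{gathered}
C_k\succeq0\quad(k\ne1),\qquad C_3-\frac{\sigma^2}{2}\one\one^\top\succeq0,\\
v^\top C_1v\ge0\ \text{ whenever }v\cdot\one=0,\qquad
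\sum_{k\ge0}C_k^{\alpha\alpha}\le0\ \text{ for all }\alpha,
\end{gathered}
\end{equation}
such that each $P^{\alpha\beta}$, started in $(-1,1)$, is given by \eqref{eq:scalar} with drift $b^{\alpha\beta}(\rho)=\sum_kC_k^{\alpha\beta}\rho^k$. These processes never reach $\pm1$.
\end{theorem}
\begin{proof}
The argument is in Appendix \ref{app:main}.
\end{proof}

Conditions \eqref{eq:condq} imply $\sum_k|C_k^{\alpha\beta}|<\infty$. Note that the drifts may differ between classes, but all pairs must share one $\sigma$.

\subsection{The matrix process}

Fix parameters satisfying \eqref{eq:condq} and a class for each of $n$ assets. Let $\mathbf b(R)$ have zero diagonal and off-diagonal entries $b^{\alpha(i)\alpha(j)}(\rho_{ij})$. Let $G=(\mathbf W+\mathbf W^\top)/\sqrt2$, where $\mathbf W$ is an $n\times n$ matrix of independent Brownian motions. Consider
\begin{equation}\label{eq:matrix}
\begin{aligned}
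dR_t&=\mathbf b(R_t)\,dt+dM_t-\tfrac12\bigl(\diag(dM_t)R_t+R_t\diag(dM_t)\bigr),\\
dM_t&=\sigma R_t^{1/2}\,dG_t\,R_t^{1/2},
\end{aligned}
\end{equation}
where $\diag$ keeps the diagonal of a matrix.

\begin{theorem}\label{thm:exist}
From every point of $\Cor_n^+$, equation \eqref{eq:matrix} has a unique strong solution, which stays in $\Cor_n^+$ for all time. Its covariations are
$d\langle\rho_{ij},\rho_{kl}\rangle_t=\sigma^2\Pi_{ij,kl}(R_t)\,dt$.
Each principal submatrix has the law of the solution of \eqref{eq:matrix} for the corresponding assets. Each off-diagonal entry solves \eqref{eq:scalar} with drift $b^{\alpha(i)\alpha(j)}$.
\end{theorem}
\begin{proof}
The argument is in Appendix \ref{app:exist}.
\end{proof}

Return now to a single class. A \emph{consistent family} consists of a time-homogeneous Markov process with continuous paths in $\Cor_n^+$ for each $n\ge2$, defined from every starting point, with the following property. For any ordered list of $k\ge2$ distinct assets, the corresponding submatrix has the law of the $k$-asset process started at the initial submatrix.

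\begin{theorem}\label{thm:unique}
In a consistent family every off-diagonal entry solves \eqref{eq:scalar}, with common parameters satisfying \eqref{eq:cond}. Suppose in addition that $d\langle\rho_{ij},\rho_{kl}\rangle_t=a_{ij,kl}(R_t)\,dt$, with each $a_{ij,kl}$ continuous on $\Cor_n^+$. Then for every $n$ the process has the law of the solution of \eqref{eq:matrix}.
\end{theorem}
\begin{proof}
The argument is in Appendix \ref{app:unique}.
\end{proof}

Within this class, the law of one pair determines the joint law of all the correlations.

\section{Bounds for Finite Markets}\label{sec:finite}

The obstruction behind Theorem \ref{thm:main} appears at small times. We state its quantitative forms without a Markov assumption.

\begin{definition}\label{def:tangent}
Let $\Xi$ be a square-integrable random matrix and $B$ a deterministic matrix. The pair $(\Xi,B)$ is \emph{tangent} at $R\in\Cor_n^\circ$ if there are random matrices $R^t\in\Cor_n$ such that, along some sequence $t\downarrow0$,
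\[
\frac{R^t-R}{\sqrt t}\to\Xi\ \text{ in law},\qquad \frac{\E R^t-R}{t}\to B .
\]
Functions $(a_{ij},b_{ij})$ on $(-1,1)$ are \emph{feasible} at $R$ if some tangent pair satisfies $\E\,\Xi_{ij}^2=a_{ij}(\rho_{ij})$ and $B_{ij}=b_{ij}(\rho_{ij})$ for all $i\ne j$.
\end{definition}

\begin{remark}\label{rem:feasible}
By tightness, the functions are feasible at $R$ as soon as there are random $R^t\in\Cor_n$ whose entries separately satisfy
\begin{equation}\label{eq:smalltime}
\frac{R^t_{ij}-\rho_{ij}}{\sqrt t}\to \mathcal N\bigl(0,a_{ij}(\rho_{ij})\bigr)\ \text{ in law},\qquad
\frac{\E R^t_{ij}-\rho_{ij}}{t}\to b_{ij}(\rho_{ij}).
\end{equation}
Hidden factors and jumps are allowed, provided these limits hold. Also, if the transition laws are weakly continuous in the starting point, the property in Definition \ref{def:ext} passes from $\Cor_n^+$ to $\Cor_n^\circ$. To see this, apply it to $(1-\varepsilon)R+\varepsilon I$ and use the compactness of $\Cor_n$.
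\end{remark}

We say that a drift $b$ has \emph{speed at most} $\kappa\ge0$ if
\[
b(-\rho)-b(\rho)\le2\kappa\rho\qquad(0<\rho<1).
\]
This holds for every $\kappa$-Lipschitz drift, including that of \eqref{eq:jacobi}.

\subsection{A finite number of factors}

\begin{theorem}\label{thm:rank}
Let $r\ge3$. Let $a,b$ be bounded and continuous on $(-1,1)$, and let $b$ have speed at most $\kappa$. Suppose that $(a,b)$, used for all pairs, is feasible at every $R\in\Cor_n^\circ$ of rank at most $r$, for all $n$. Then there is $\nu\in\R$ such that
\[
0\le a(\rho)-\nu(1-\rho^2)^2\le\frac{4\kappa}{r-1}(1-\rho^2)\qquad(-1<\rho<1).
\]
The constant $4$ cannot be replaced by a number smaller than $2$.
\end{theorem}
\begin{proof}
The argument is in Appendix \ref{app:rank}.
\end{proof}

\subsection{A finite number of assets}

Let $n_r$ be the smallest support size of a probability measure on the unit sphere of $\R^r$ that integrates all even polynomials of degree at most $6$ as the uniform law does.

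\begin{theorem}\label{thm:assets}
Let $r\ge3$ and $n\ge n_r$. Let $a_{ij}(\rho)=s_{ij}^2(1-\rho^2)$, and let $b_{ij}$ have speed at most $\kappa_{ij}$. If these functions are feasible at every $R\in\Cor_n^\circ$, then
\[
\sum_{i<j}\kappa_{ij}\ \ge\ \frac{r-1}{8}\sum_{i<j}s_{ij}^2 .
\]
Moreover $n_r\le Cr^4$ for an absolute constant $C$.
\end{theorem}
\begin{proof}
The argument is in Appendix \ref{app:assets}.
\end{proof}

For example, the antipodal $7$-design of $4600$ points in $\R^{23}$ (Delsarte, Goethals and Seidel, 1977) gives $n_{23}\le2300$. With $2300$ assets, the average of the $\kappa_{ij}$ must therefore be at least $2.75$ times the average of the $s_{ij}^2$.

\section{Application to stochastic correlation models in finance}\label{sec:app}

\subsection{Circular diffusions}

Majumdar and Laha (2024) take $\rho_t=\cos\theta_t$, where
\begin{equation}\label{eq:vm}
d\theta_t=-\lambda\sin(\theta_t-\mu)\,dt+s\,dW_t,\qquad s>0 .
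\end{equation}
This is the von Mises process if $\lambda>0$, and circular Brownian motion if $\lambda=0$.

\begin{prop}\label{prop:circle}
\begin{enumerate}
\item[(i)] Let $\lambda>0$. There are a time $t>0$ and initial angles $\theta_{12},\theta_{13},\theta_{23}$ on the circle, with cosines forming a matrix in $\Cor_3^+$, for which no random correlation matrix has entries distributed as $\cos\theta_{ij}(t)$.
\item[(ii)] Let $\lambda=0$. Then $\cos\theta_t$ is $3$-extendable but not $5$-extendable.
\end{enumerate}
\end{prop}
\begin{proof}
The argument is in Appendix \ref{app:circle}.
\end{proof}

Part (i) allows initial angles in both halves of the circle. If they are restricted to $(0,\pi)$, then $\cos\theta_t$ has initial variance rate $s^2(1-\rho^2)$ and initial drift
\[
\lambda(1-\rho^2)\cos\mu-\lambda\rho\sqrt{1-\rho^2}\,\sin\mu-\tfrac12s^2\rho .
\]
This drift has speed at most $\lambda+s^2/2$, so Theorem \ref{thm:assets} still bounds the number of assets. The same holds when each pair has its own parameters, as long as the ratios $\lambda/s^2$ are bounded.

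\subsection{Jacobi and hyperbolic tangent models}

Consider \eqref{eq:jacobi} with $s>0$, $\kappa\ge0$ and $0\le\bar\rho\le1$. By Ahdida and Alfonsi (2013, condition (3) and Proposition 1), it is $n$-extendable if
\begin{equation}\label{eq:aa}
n\le2+2\kappa(1-\bar\rho)/s^2 .
\end{equation}
Its moments are polynomials in the starting point, so Remark \ref{rem:feasible} applies. Theorem \ref{thm:assets} then shows that it can be $n$-extendable only if $n\le C'(1+\kappa/s^2)^4$, for an absolute constant $C'$.

Next let $\rho_t=\tanh z_t$, where $dz_t=\kappa(\mu-z_t)\,dt+\sigma\,dW_t$ and $\kappa>0$. The volatility of $\rho_t$ is $\sigma(1-\rho^2)$, and
\[
b(\rho)=\kappa\mu(1-\rho^2)-(\kappa+\sigma^2)\rho+\sigma^2\rho^3+\sum_{j\ge1}\frac{2\kappa}{4j^2-1}\rho^{2j+1}.
\]
The coefficients sum to zero and $c_0=-c_2=\kappa\mu$. Hence this model is extendable exactly when $\mu=0$.

\subsection{A mean-reverting model for any number of assets}

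Let $\bar R=(\bar\rho_{ij})$ be any correlation matrix, and let $\kappa,\sigma\ge0$. Give each asset its own class. Take $C_0=\kappa\bar R$, $C_1=-(\kappa+\sigma^2/2)\one\one^\top$, $C_3=(\sigma^2/2)\one\one^\top$, and all other $C_k=0$. Theorem \ref{thm:exist} gives a positive definite matrix process with
\[
d\rho_{ij}=\Bigl[\kappa(\bar\rho_{ij}-\rho_{ij})-\frac{\sigma^2}{2}\rho_{ij}(1-\rho_{ij}^2)\Bigr]dt+\sigma(1-\rho_{ij}^2)\,dW_{ij},
\]
and no condition links $\kappa$, $\sigma$ and $n$. In terms of $\theta_{ij}=\arccos\rho_{ij}$,
\[
d\theta_{ij}=\kappa\,\frac{\cos\theta_{ij}-\bar\rho_{ij}}{\sin\theta_{ij}}\,dt-\sigma\sin\theta_{ij}\,dW_{ij}.
\]
An angular model is therefore available in every dimension, with the constant volatility in \eqref{eq:vm} replaced by a multiple of $\sin\theta$.

\section{Conclusion}\label{sec:concl}

We classified the time-homogeneous scalar diffusions that can describe every pairwise correlation in an arbitrarily large market, from every positive definite initial matrix. Their volatility is a multiple of $1-\rho^2$, and their drift is a power series satisfying \eqref{eq:cond}. The requirement on initial matrices matters. The classification does not apply to models confined to a special family, such as equicorrelation matrices.

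Three questions remain open. We have not classified extendable processes with jumps. For the Jacobi process with $\bar\rho=0$, the largest number of assets grows at least linearly and at most quartically in $\kappa/s^2$, and we do not know its order. We also do not know whether the circular Brownian model is $4$-extendable.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahdida, A. and Alfonsi, A. (2013). A mean-reverting SDE on correlation matrices. \emph{Stochastic Processes and their Applications} 123, 1472--1520. Numbering follows arXiv:1108.5264.
\item Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms} 7, 567--583.
\item Belton, A., Guillot, D., Khare, A. and Putinar, M. (2019). A panorama of positivity. arXiv:1812.05482.
\item Bru, M.-F. (1991). Wishart processes. \emph{Journal of Theoretical Probability} 4, 725--751.
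\item Delsarte, P., Goethals, J. M. and Seidel, J. J. (1977). Spherical codes and designs. \emph{Geometriae Dedicata} 6, 363--388.
\item Fisher, R. A. (1921). On the ``probable error'' of a coefficient of correlation deduced from a small sample. \emph{Metron} 1, 3--32.
\item Kent, J. (1978). Time-reversible diffusions. \emph{Advances in Applied Probability} 10, 819--835.
\item Kuperberg, G. (2006). Numerical cubature using error-correcting codes. \emph{SIAM Journal on Numerical Analysis} 44, 897--907.
\item Li, M., Nica, M. and Roy, D. M. (2022). The neural covariance SDE: shaped infinite depth-and-width networks at initialization. arXiv:2206.02768.
\item Majumdar, S. and Laha, A. K. (2024). Diffusion on the circle and a stochastic correlation model. arXiv:2412.06343.
\item Norris, J. R., Rogers, L. C. G. and Williams, D. (1986). Brownian motions of ellipsoids. \emph{Transactions of the American Mathematical Society} 294, 757--765.
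\item Pearson, K. and Filon, L. N. G. (1898). Mathematical contributions to the theory of evolution IV. \emph{Philosophical Transactions of the Royal Society A} 191, 229--311.
\item Rudin, W. (1959). Positive definite sequences and absolutely monotonic functions. \emph{Duke Mathematical Journal} 26, 617--622.
\item Schoenberg, I. J. (1942). Positive definite functions on spheres. \emph{Duke Mathematical Journal} 9, 96--108.
\item Teng, L., Ehrhardt, M. and G\"unther, M. (2016). Modelling stochastic correlation. \emph{Journal of Mathematics in Industry} 6, article 2.
\item van Emmerich, C. (2006). Modelling correlation as a stochastic process. Preprint, Bergische Universit\"at Wuppertal.
\end{list}

\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:classes}}\label{app:main}

Sufficiency, and the fact that $\pm1$ is never reached, follow from Theorem \ref{thm:exist}, whose proof does not use this appendix. We prove necessity.

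\subsection{Regularity}

\begin{lemma}\label{lem:moments}
Let $(P^{\alpha\beta})$ be extendable. For each $t>0$ and integer $\ell\ge1$ there are $q\times q$ matrices $p_{t,\ell,k}\succeq0$, with $\sum_kp_{t,\ell,k}^{\alpha\alpha}\le1$, such that
\[
\int u^\ell\,P_t^{\alpha\beta}(\rho,du)=\sum_{k\ge0}p_{t,\ell,k}^{\alpha\beta}\,\rho^k\qquad(-1<\rho<1).
\]
In particular, $P_t^{\alpha\beta}(\rho,\cdot)$ is weakly continuous in $\rho\in(-1,1)$.
\end{lemma}

\begin{proof}
Call the left side $f^{\alpha\beta}(\rho)$, and put $f_v=\sum_{\alpha,\beta}v_\alpha v_\beta f^{\alpha\beta}$ for $v\in\R^q$. Let $A\succeq0$ have entries in $(-1,1)$. For each index $i$ of $A$ and each class $\alpha$, take $L$ assets of class $\alpha$, and say that they have type $(i,\alpha)$. Give distinct assets of types $(i,\alpha)$ and $(j,\beta)$ the correlation $A_{ij}$. The resulting matrix is positive definite, being the sum of a positive semidefinite matrix and a diagonal matrix with entries $1-A_{ii}>0$.

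Let $R'$ be given by extendability. Then $\E[(R')^{\circ\ell}]\succeq0$. Evaluate this quadratic form at the vector that equals $z_iv_\alpha/L$ on type $(i,\alpha)$. The diagonal contributes $O(1/L)$, so letting $L\to\infty$ gives
\[
\sum_{i,j}z_iz_jf_v(A_{ij})\ge0 .
\]
By Lemma \ref{lem:schoenberg}, each $f_v$ is a power series with nonnegative coefficients. Polarization in $v$ gives the expansion, with positive semidefinite coefficient matrices. The bound on their sum follows from $f^{\alpha\alpha}\le1$ as $\rho\uparrow1$. On a compact interval, convergence of all moments implies weak convergence.
\end{proof}

\begin{lemma}\label{lem:ito}
Let $(P^{\alpha\beta})$ be extendable. There are matrices $C_k$ satisfying \eqref{eq:condq} with $\sigma=0$, and bounded continuous functions $a^{\alpha\beta}$ on $(-1,1)$, with the following properties. Until it leaves $(-1,1)$, the process $P^{\alpha\beta}$ is an It\^o process with drift $b^{\alpha\beta}(\rho)=\sum_kC_k^{\alpha\beta}\rho^k$ and variance rate $a^{\alpha\beta}$. These coefficients are feasible at every $R\in\Cor_n^\circ$, for every $n$ and every assignment of classes.
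\end{lemma}

\begin{proof}
For $\ell=1,2$ define
\[
\varepsilon_t=t+\sum_{j=1}^2\sum_{\alpha,\beta}\bigl(1-p_{t,j,j}^{\alpha\beta}\bigr),\qquad
h_{t,\ell}^{\alpha\beta}(\rho)=\frac1{\varepsilon_t}\int(u^\ell-\rho^\ell)\,P_t^{\alpha\beta}(\rho,du).
\]
A matrix $p\succeq0$ satisfies $2|p^{\alpha\beta}|\le p^{\alpha\alpha}+p^{\beta\beta}$. It follows that $\varepsilon_t\ge t$, and that the Taylor coefficients of $h_{t,\ell}^{\alpha\beta}$ have absolute sum at most $2$.

Choose a sequence $t\downarrow0$ along which all these coefficients converge and $t/\varepsilon_t\to\eta\in[0,1]$. Then $h_{t,\ell}^{\alpha\beta}$ converges locally uniformly on $(-1,1)$ to a power series $h_\ell^{\alpha\beta}$ bounded by $2$. By the definition of $\varepsilon_t$,
\begin{equation}\label{eq:normal}
\sum_{\ell=1}^2\sum_{\alpha,\beta}\bigl(\text{coefficient of $\rho^\ell$ in }h_\ell^{\alpha\beta}\bigr)=\eta-1 .
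\end{equation}

Fix $\alpha,\beta$ and omit them from the notation. Let $|\rho_0|<c<1$, and let $\zeta$ be the first time at which $|\rho_u|=c$. By the Markov property,
\[
\frac{t}{\varepsilon_t}\rho_{jt}^\ell-t\sum_{i<j}h_{t,\ell}(\rho_{it}),\qquad j=0,1,\dots,
\]
is a martingale. Stop it at $\lceil\zeta/t\rceil$ and evaluate it at $j=\lceil u/t\rceil$. The sum then involves only points of $[-c,c]$. Path continuity and bounded convergence show that
\begin{equation}\label{eq:mart}
\eta\,\rho_{u\wedge\zeta}^\ell-\int_0^{u\wedge\zeta}h_\ell(\rho_v)\,dv,\qquad u\ge0,
\end{equation}
is a martingale.

Suppose that $\eta=0$. Take expectations in \eqref{eq:mart}, divide by $u$, and let $u\downarrow0$. This gives $h_\ell^{\alpha\beta}(\rho_0)=0$ for all $\ell,\alpha,\beta,\rho_0$, contradicting \eqref{eq:normal}. Hence $\eta>0$.

By \eqref{eq:mart} and It\^o's formula, the stopped process has drift $b=h_1/\eta$ and variance rate $a=h_2/\eta-2\rho b$. The coefficient matrices of the drift are the limits, along our sequence, of $p_{t,1,k}/t$ for $k\ne1$ and of $(p_{t,1,1}-\one\one^\top)/t$ for $k=1$. Lemma \ref{lem:moments} and Fatou's lemma give \eqref{eq:condq} with $\sigma=0$.

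Finally, the Burkholder--Davis--Gundy inequality for fourth moments gives $\mathbb P(\zeta\le t)=O(t^2)$. The limits \eqref{eq:smalltime} hold for the stopped process, because $a$ and $b$ are continuous. They therefore hold for the unstopped process too. Feasibility follows from Lemma \ref{lem:moments} and Remark \ref{rem:feasible}.
\end{proof}

\subsection{The structure of tangent pairs}

We index the Gram matrix of a finite set of unit vectors by the vectors themselves. In double integrals, $\rho$ stands for $x\cdot y$.

\begin{lemma}\label{lem:tangent}
Let $m$ be a finitely supported probability measure on the unit sphere of $\R^r$, with no antipodal support points and with $\int xx^\top dm=I/r$. Let $(\Xi,B)$ be tangent at the Gram matrix $R$ of its support. Define
\begin{equation}\label{eq:SN}
S=r^2\iint\Xi(x,y)\,xy^\top\,dm\,dm,\qquad N(x)=r\int\Xi(x,y)\,y\,dm(y)-Sx,
\end{equation}
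and let $T(x)$ be the projection of $N(x)$ onto $x^\perp$. Then almost surely
\begin{equation}\label{eq:decomp}
x\cdot N(x)=-\tfrac12\,x\cdot Sx,\qquad
\Xi(x,y)=\tr\bigl(SH(x,y)\bigr)+T(x)\cdot y+T(y)\cdot x .
\end{equation}
Moreover
\begin{equation}\label{eq:energy}
\E\int|N|^2dm\le-r\iint\rho\,B(x,y)\,dm\,dm ,
\end{equation}
and every real function $\psi$ with $\int\psi(x)\,x\,dm=0$ satisfies
\begin{equation}\label{eq:mode}
\E\Bigl|\int\psi N\,dm\Bigr|^2\le\iint\psi(x)\psi(y)B(x,y)\,dm\,dm .
\end{equation}
\end{lemma}

\begin{proof}
Let $R^t$ be as in Definition \ref{def:tangent}, and put $\Delta=R^t-R$. Write $R^t(x,y)=f(x)\cdot f(y)$, where the unit vectors $f(x)$ are the columns of $(R^t)^{1/2}$. Split $f$ into its least-squares linear part and a remainder:
\[
A=r\int f(x)x^\top dm,\qquad e(x)=f(x)-Ax,\qquad \int e(x)x^\top dm=0 .
\]
Define $S_t,N_t$ by \eqref{eq:SN}, with $\Delta$ in place of $\Xi$. Substitution gives $S_t=A^\top A-I$ and $N_t(x)=A^\top e(x)$. Hence
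\begin{align}
\Delta(x,y)&=x\cdot S_ty+N_t(x)\cdot y+N_t(y)\cdot x+e(x)\cdot e(y),\label{eq:exact}\\
\int|e|^2dm&=1-\frac1r\tr(A^\top A)=-r\iint\rho\,\Delta\,dm\,dm.\label{eq:resid}
\end{align}

The expectation of \eqref{eq:resid} is $O(t)$. The support is finite, so $e(x)\cdot e(y)/\sqrt t\to0$ in probability. Also $(\Delta,S_t,N_t)/\sqrt t\to(\Xi,S,N)$ in law, since \eqref{eq:SN} is linear. Thus \eqref{eq:exact} yields
\[
\Xi(x,y)=x\cdot Sy+N(x)\cdot y+N(y)\cdot x .
\]
As $\Xi(x,x)=0$, we obtain the first identity in \eqref{eq:decomp}. Substituting $N(x)=T(x)-\frac12(x\cdot Sx)x$ gives the second.

For the inequalities, note that $|A^\top z|^2\le(1+\|S_t\|)|z|^2$ for every $z$. Note also that
\[
\Bigl|\int\psi e\,dm\Bigr|^2=\Bigl|\int\psi f\,dm\Bigr|^2=\iint\psi(x)\psi(y)\Delta(x,y)\,dm\,dm .
\]
Consequently
\[
\frac{\int|N_t|^2dm}{t(1+\|S_t\|)}\le-\frac rt\iint\rho\,\Delta\,dm\,dm,\qquad
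\frac{|\int\psi N_t\,dm|^2}{t(1+\|S_t\|)}\le\frac1t\iint\psi(x)\psi(y)\Delta\,dm\,dm .
\]
Since $S_t\to0$ in probability, the left sides converge in law to $\int|N|^2dm$ and $|\int\psi N\,dm|^2$. Taking expectations and applying Fatou's lemma proves \eqref{eq:energy} and \eqref{eq:mode}.
\end{proof}

\subsection{Averages over designs}

Let $r\ge3$, and let $\omega$ be the uniform law on the unit sphere of $\R^r$. We write $\omega[\,\cdot\,]$ for an average over independent uniform points. For two such points, $\rho$ is symmetric, has a positive density on $(-1,1)$, and satisfies
\begin{equation}\label{eq:spheremom}
\omega[\rho^{2j}]=\frac{1\cdot3\cdots(2j-1)}{r(r+2)\cdots(r+2j-2)} .
\end{equation}

A \emph{design of degree $J$} is a finitely supported probability measure that integrates polynomials of degree at most $J$ as $\omega$ does. This is the weighted form of the notion of Delsarte, Goethals and Seidel (1977). Designs converge weakly to $\omega$ as $J\to\infty$.

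For any $q$ and $J$ there are $q$ designs of degree $J$ such that, among all their support points, no two are equal or antipodal. To see this, let the vector $\Phi(x)$ list a basis of the mean-zero polynomial functions of degree at most $J$ on the sphere. No nonzero such function is nonnegative, so $0$ is interior to the convex hull of the range of $\Phi$. It is then interior to the convex hull of finitely many points $\Phi(x_i)$. This remains true after small perturbations of the $x_i$, and $q$ generic perturbations give the designs.

For a symmetric matrix $S$, let $S_0$ be its traceless part, and put
\[
Q(S)=\frac{\|S_0\|^2}{(r-1)(r+2)} .
\]

\begin{lemma}\label{lem:average}
Let $w$ be a polynomial in the inner products $\rho_{ij}$ of unit vectors $x_1,\dots,x_n$. Let $\mathbf m=m_1\otimes\dots\otimes m_n$ be a product of designs of degree at least $\deg w+6$. Let $S$ be symmetric, put $F_{ij}=\tr(SH(x_i,x_j))$, and let $T$ be any map with $T(x)\perp x$. Then, for $i\ne j$ and $k\ne l$,
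\begin{align}
\int wF_{ij}F_{kl}\,d\mathbf m&=Q(S)\,\omega[w\,\Pi_{ij,kl}],\label{eq:FF}\\
\int w\,(T(x_i)\cdot x_j)^2\,d\mathbf m&=\frac{\omega[w(1-\rho_{ij}^2)]}{r-1}\int|T|^2dm_i,\label{eq:TT}\\
\int wF_{ij}\,(T(x_i)\cdot x_j)\,d\mathbf m&=\frac{\omega[w(1-\rho_{ij}^2)^2]}{r-1}\int T(x)\cdot S_0x\,dm_i.\label{eq:FT}
\end{align}
\end{lemma}

\begin{proof}
In \eqref{eq:FF}, each design can be replaced by $\omega$. We can then apply one Haar-distributed orthogonal matrix $g$ to all the points, which leaves $w$ unchanged. The orthogonal group acts irreducibly on the symmetric traceless matrices, a space of dimension $(r-1)(r+2)/2$. Hence, for $H,H'$ in that space,
\[
\int\tr(SgHg^\top)\tr(SgH'g^\top)\,dg=2Q(S)\tr(HH') .
\]
This proves \eqref{eq:FF}.

In the other two identities, fix $x_i=x$. The integrands are polynomials in the remaining points, which can therefore be taken uniform. Write $x_j=\rho x+\tau z$, with $\tau=\sqrt{1-\rho^2}$ and $z\perp x$. By invariance under the orthogonal maps fixing $x$, the vector $z$ is uniform on the unit sphere of $x^\perp$ and independent of the Gram matrix. Direct expansion gives
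\[
F_{ij}=\tau^3\,z\cdot S_0x+\tfrac12\rho\tau^2(x\cdot Sx-z\cdot Sz),\qquad T(x)\cdot x_j=\tau\,T(x)\cdot z .
\]
The odd moments of $z$ vanish, and its covariance is $(I-xx^\top)/(r-1)$. This gives \eqref{eq:TT} and \eqref{eq:FT}.
\end{proof}

\subsection{The volatility}\label{app:vol}

Take the coefficients of Lemma \ref{lem:ito}, and set them to zero at $\pm1$. Every $b^{\alpha\beta}$ has speed at most $\kappa=\max_{\alpha,\beta}\sum_k|C_k^{\alpha\beta}|$.

Fix $r\ge3$. For each $J\ge6$, choose designs $m_1,\dots,m_q$ of degree $J$ with no equal or antipodal support points. Place an asset of class $\alpha$ at each support point of $m_\alpha$. Choose a tangent pair witnessing feasibility, and apply Lemma \ref{lem:tangent} with $m=q^{-1}\sum_\alpha m_\alpha$. Put
\[
K_J=\max_\alpha\E\int|N|^2dm_\alpha,\qquad \sigma_J^2=\E\,Q(S).
\]
Both are finite, since $S$ and $N$ are linear in $\Xi$.

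The functions $a^{\alpha\beta}(x\cdot y)$ and $b^{\alpha\beta}(x\cdot y)$ are bounded, and continuous outside an $\omega\otimes\omega$-null set. Their integrals against a fixed polynomial therefore converge as $J\to\infty$. By \eqref{eq:energy}, the symmetry of $\rho$ and the bound on the speed,
\begin{equation}\label{eq:K}
\limsup_{J\to\infty}K_J\le-\frac rq\sum_{\alpha,\beta}\omega[\rho\,b^{\alpha\beta}(\rho)]\le rq\kappa\,\omega[\rho^2]=q\kappa .
\end{equation}
This bound does not depend on $r$.

Let $w(\rho)$ be a polynomial that is nonnegative on $[-1,1]$, and let $J\ge\deg w+6$. Square the second identity in \eqref{eq:decomp}, and use \eqref{eq:FF} and \eqref{eq:FT}. We get
\begin{equation}\label{eq:master}
\begin{split}
\iint w\,a^{\alpha\beta}\,dm_\alpha\,dm_\beta
&=\nu_J^{\alpha\beta}\,\omega[w(1-\rho^2)^2]\\
&\quad+\E\iint w\,\bigl(T(x)\cdot y+T(y)\cdot x\bigr)^2dm_\alpha\,dm_\beta,
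\end{split}
\end{equation}
where
\[
\nu_J^{\alpha\beta}=\sigma_J^2+\frac{2}{r-1}\,\E\int T(x)\cdot S_0x\,d(m_\alpha+m_\beta)
\]
does not depend on $w$. By \eqref{eq:TT}, the last term of \eqref{eq:master} lies between $0$ and $4K_J\,\omega[w(1-\rho^2)]/(r-1)$. Since $\int|S_0x|^2dm_\alpha=\|S_0\|^2/r$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:nusigma}
|\nu_J^{\alpha\beta}-\sigma_J^2|\le4\sigma_J\sqrt{\frac{(r+2)K_J}{r(r-1)}}\le7\sigma_J\sqrt{K_J/r}.
\end{equation}

Taking $w=1$ shows that $\nu_J^{\alpha\beta}$ is bounded in $J$. By \eqref{eq:nusigma}, so is $\sigma_J$. Pass to a subsequence along which they converge to limits $\nu_{(r)}^{\alpha\beta}$ and $\sigma_{(r)}$, and let $J\to\infty$ in \eqref{eq:master}. Nonnegative polynomials are uniformly dense among nonnegative continuous functions, and $a^{\alpha\beta}$ is continuous. Therefore
\begin{equation}\label{eq:sandwich}
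0\le a^{\alpha\beta}(\rho)-\nu_{(r)}^{\alpha\beta}(1-\rho^2)^2\le\frac{4q\kappa}{r-1}(1-\rho^2)\qquad(-1<\rho<1).
\end{equation}

Now let $r\to\infty$. At $\rho=0$, \eqref{eq:sandwich} gives $\nu_{(r)}^{\alpha\beta}\to a^{\alpha\beta}(0)$. By \eqref{eq:K} and \eqref{eq:nusigma}, $\sigma_{(r)}$ is bounded and $\sigma_{(r)}^2\to a^{\alpha\beta}(0)$. Since $\sigma_{(r)}$ does not depend on the classes, neither does this limit. Call it $\sigma^2$. Then \eqref{eq:sandwich} gives
\[
a^{\alpha\beta}(\rho)=\sigma^2(1-\rho^2)^2\qquad\text{for all }\alpha,\beta .
\]

\subsection{The cubic coefficient}

Keep the same designs and tangent pairs. Let $(Y_l)$ be an $L^2(\omega)$-orthonormal basis of the spherical harmonics of degree three. The addition formula reads
\[
\sum_lY_l(x)Y_l(y)=Z(\rho),\qquad Z(\rho)=\frac{r(r+4)}6\bigl((r+2)\rho^3-3\rho\bigr).
\]
Put $\varphi(x)=x\cdot S_0x$. It has mean zero, and $\omega[\varphi^2]=2(1-1/r)Q(S)$. The coordinates of $\varphi(x)x-\frac{2}{r+2}|x|^2S_0x$ are harmonic cubics. So on the sphere we have an orthogonal decomposition
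\begin{equation}\label{eq:cubic}
\varphi(x)x=\sum_lY_l(x)\,g_l+\frac{2}{r+2}S_0x,
\end{equation}
with vectors $g_l$ satisfying $\sum_l|g_l|^2\le\omega[\varphi^2]$. The last term has mean square $\frac{2}{r+2}\omega[\varphi^2]$.

Fix $v\in\R^q$, and put $m_v=\sum_\alpha v_\alpha m_\alpha$. The first identity in \eqref{eq:decomp} gives
\[
\int\varphi(x)\,x\cdot N(x)\,dm_v=-\tfrac12(v\cdot\one)\,\omega[\varphi^2].
\]
Insert \eqref{eq:cubic} and apply the Cauchy--Schwarz inequality to each part. This yields
\[
\tfrac12|v\cdot\one|\,\omega[\varphi^2]^{1/2}\le\Bigl(\sum_l\Bigl|\int Y_lN\,dm_v\Bigr|^2\Bigr)^{1/2}
+\sqrt{\frac2{r+2}}\sum_\alpha|v_\alpha|\Bigl(\int|N|^2dm_\alpha\Bigr)^{1/2}.
\]
Since $\int Y_l(x)\,x\,dm_\alpha=0$, inequality \eqref{eq:mode} applies to $\psi=Y_l\,dm_v/dm$. Taking $L^2(\mathbb P)$ norms, we find
\[
|v\cdot\one|\,\sigma_J\sqrt{\frac{1-1/r}{2}}\le\Bigl(\iint Z(\rho)B(x,y)\,dm_v\,dm_v\Bigr)^{1/2}+\sqrt{\frac{2K_J}{r+2}}\sum_\alpha|v_\alpha| .
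\]

As $J\to\infty$, the double integral tends to $\sum_k(v^\top C_kv)\,\omega[Z\rho^k]$. By Bessel's inequality,
\[
\omega[Z\rho^k]=\sum_l\Bigl|\int Y_l(x)\,x^{\otimes k}d\omega\Bigr|^2\in[0,1].
\]
By \eqref{eq:spheremom}, this quantity vanishes for even $k$ and for $k=1$, and equals $(r-1)/(r+2)$ for $k=3$. It is $O(1/r)$ for each fixed odd $k\ge5$. Let $J\to\infty$ along the chosen subsequence, and then let $r\to\infty$. Dominated convergence and \eqref{eq:K} give
\[
\frac{\sigma^2}{2}(v\cdot\one)^2\le v^\top C_3v .
\]

All of \eqref{eq:condq} now holds. Until it leaves $(-1,1)$, each process is a weak solution of \eqref{eq:scalar}. That equation has smooth coefficients on $(-1,1)$, and by Theorem \ref{thm:exist} its solution never leaves the interval. Uniqueness in law completes the proof. \qed

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}

We use the log-determinant argument familiar from Wishart processes (Bru, 1991). The right side of \eqref{eq:matrix} has zero diagonal, and its coefficients are smooth on $\Cor_n^+$. So there is a unique strong solution up to the time $\zeta$ at which it has left every compact subset of $\Cor_n^+$. We show that $\zeta=\infty$.

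Put $Y=R^{-1/2}\diag(dM)R^{1/2}$. The martingale part of $R^{-1/2}\,dR\,R^{-1/2}$ is
\[
\sigma\,dG-\tfrac12(Y+Y^\top),
\]
and its trace is $\sigma\tr((I-R)\,dG)$. From $dM_{ij}\,dM_{kl}=\sigma^2(\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk})\,dt$ we obtain
\begin{align*}
\sigma\tr(dG\,Y)&=\sum_{i,j}(R^{-1})_{ij}\,dM_{ij}\,dM_{ii}=2n\sigma^2dt,\\
\tr(Y^2)&=\sum_i(dM_{ii})^2=2n\sigma^2dt,\\
\tr(YY^\top)&=\sum_{i,j}(R^{-1})_{ij}\rho_{ij}\,dM_{ii}\,dM_{jj}=2\sigma^2\tr(R^{-1}R^{\circ3})\,dt .
\end{align*}
Also $\tr(dG^2)=n(n+1)\,dt$. It\^o's formula gives
\begin{equation}\label{eq:logdet}
\begin{split}
d\log\det R&=\tr\Bigl(R^{-1}\Bigl[\mathbf b(R)-\frac{\sigma^2}{2}R^{\circ3}\Bigr]\Bigr)dt\\
&\quad-\frac{\sigma^2}{2}n(n-2)\,dt+\sigma\tr\bigl((I-R)\,dG\bigr).
\end{split}
\end{equation}

Let $\hat C_k$ be the $n\times n$ matrix $(C_k^{\alpha(i)\alpha(j)})$. By the last condition in \eqref{eq:condq}, $\mathbf b(R)$ equals $\sum_k\hat C_k\circ R^{\circ k}$ plus a nonnegative diagonal matrix. Put $u_\alpha=\frac12C_1^{11}-C_1^{\alpha1}$. With $e_\alpha$ the coordinate vectors of $\R^q$, the matrix with entries
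\[
C_1^{\alpha\beta}+u_\alpha+u_\beta=(e_\alpha-e_1)^\top C_1(e_\beta-e_1)
\]
is positive semidefinite. Let $U$ be diagonal with entries $u_{\alpha(i)}$. Then \eqref{eq:condq} and the Schur product theorem give
\[
\mathbf b(R)-\frac{\sigma^2}{2}R^{\circ3}+UR+RU\succeq0 .
\]
The first trace in \eqref{eq:logdet} is therefore at least $-2\tr U$. The martingale in \eqref{eq:logdet} has a bounded variance rate. So on $\{\zeta<\infty\}$, $\det R_t$ almost surely stays bounded away from zero on $[0,\zeta)$. The sets $\{R\in\Cor_n:\det R\ge\varepsilon\}$ are compact in $\Cor_n^+$, and hence $\zeta=\infty$ almost surely.

If $x_i$ denotes the $i$th column of $R^{1/2}$, the martingale part of $d\rho_{ij}$ is $\sigma\tr(H(x_i,x_j)\,dG)$. This gives the stated covariations. Both they and the drifts depend only on the assets involved. A principal submatrix thus solves the martingale problem for \eqref{eq:matrix} in its own dimension, and uniqueness in law identifies it. The statement about entries follows from $\Pi_{ij,ij}=(1-\rho_{ij}^2)^2$. \qed

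\section{Proof of Theorem \ref{thm:unique}}\label{app:unique}

The two-asset member of the family is extendable, so Theorem \ref{thm:main} gives $b$ and $\sigma$. From every initial matrix, $\rho_{ij}(t)-\rho_{ij}(0)-\int_0^tb(\rho_{ij})\,du$ has mean zero. By the Markov property, it is a martingale in the filtration of the whole matrix. Its variance rate is $\sigma^2(1-\rho_{ij}^2)^2$. This proves the first statement, and shows that $|a_{ij,kl}|\le\sigma^2$. It remains to prove that $a_{ij,kl}=\sigma^2\Pi_{ij,kl}$ on $\Cor_n^+$.

Fix $n$ and $r\ge\max(n,3)$. Let $m$ be a design of degree $J$ with no antipodal support points, and let $R$ be the Gram matrix of its support. Start the process at $(1-t^2)R+t^2I$, and let $R^t$ be its value at time $t$. Then $(R^t-R)/\sqrt t$ is bounded in $L^4$. Along a sequence $t\downarrow0$, it converges in law and its second moments converge. The coefficients are bounded and continuous, so we obtain a tangent pair with
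\[
B(x,y)=b(\rho),\qquad \E\,\Xi(x,y)^2=\sigma^2(1-\rho^2)^2\qquad(x\ne y).
\]
Write $\Xi_{ij}=\Xi(x_i,x_j)$ for support points $x_1,\dots,x_n$. If these points are linearly independent, with Gram matrix $\Gamma$, consistency and continuity also give
\[
\E[\Xi_{ij}\Xi_{kl}]=a_{ij,kl}(\Gamma).
\]

Run the argument of Section \ref{app:vol} with these tangent pairs and $q=1$. Let $w$ be a polynomial that is nonnegative on $\Cor_n$, and let $J\ge\deg w+6$. Work in $L^2(\mathbb P\otimes w\,m^{\otimes n})$. There $\Xi_{ij}$ has squared norm at most $\sigma^2\omega[w]$. By \eqref{eq:decomp} and \eqref{eq:TT}, $\Xi_{ij}-F_{ij}$ has squared norm at most $\delta_J^2\,\omega[w]$, where $\delta_J^2=4K_J/(r-1)$. Hence \eqref{eq:FF} gives
\[
\Bigl|\int w\,\E[\Xi_{ij}\Xi_{kl}]\,dm^{\otimes n}-\sigma_J^2\,\omega[w\,\Pi_{ij,kl}]\Bigr|\le(2\sigma\delta_J+\delta_J^2)\,\omega[w].
\]

The linearly dependent $n$-tuples form a closed $\omega^{\otimes n}$-null set. So the integral tends to $\omega[w\,a_{ij,kl}]$ as $J\to\infty$. Since $r\ge n$, the Gram matrix of $n$ uniform points has full support in $\Cor_n$. Varying $w$ and using continuity, we conclude that
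\[
|a_{ij,kl}-\sigma_{(r)}^2\Pi_{ij,kl}|\le4\sigma\sqrt{\frac{\kappa}{r-1}}+\frac{4\kappa}{r-1}\qquad\text{on }\Cor_n^+ .
\]
Let $r\to\infty$, and recall that $\sigma_{(r)}\to\sigma$. The process then solves the martingale problem for \eqref{eq:matrix}, and Theorem \ref{thm:exist} determines its law. \qed

\section{Proof of Theorem \ref{thm:rank}}\label{app:rank}

The derivation of \eqref{eq:sandwich} used only boundedness and continuity of the coefficients, the bound on the speed, and feasibility at matrices of rank $r$. With $q=1$, it is the stated inequality.

For the last claim, represent a matrix of rank at most $r$ by unit vectors in $\R^r$, and move them by independent spherical Brownian motions. Each inner product has drift $-(r-1)\rho$ and variance rate $2(1-\rho^2)$. Thus $\kappa=r-1$ is admissible. For any $\nu$,
\[
\frac{a(\rho)-\nu(1-\rho^2)^2}{1-\rho^2}\to2=\frac{2\kappa}{r-1}\qquad\text{as }\rho\to1 .
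\]
So no constant below $2$ is possible. \qed

\section{Proof of Theorem \ref{thm:assets}}\label{app:assets}

\subsection{An inequality for all tangent pairs}

Let $m$ attain the minimum defining $n_r$. It has no antipodal support points, since two such points could be merged. Put $w(\rho)=(r+4)\rho^2-1$. By \eqref{eq:spheremom},
\begin{equation}\label{eq:w}
\omega[w(1-\rho^2)^2]=0,\qquad \omega[w(1-\rho^2)]=\frac{2(r-1)}{r(r+2)} .
\end{equation}
We claim that every tangent pair at the Gram matrix of the support satisfies
\begin{equation}\label{eq:finite}
\iint w\,\E\,\Xi^2\,dm\,dm\le-\frac{16}{r+2}\iint\rho\,B\,dm\,dm .
\end{equation}

Apply Lemma \ref{lem:tangent}, and write $F=\tr(SH(x,y))$. We first check that \eqref{eq:FF}--\eqref{eq:FT} hold for two points with this $m$ and $w$. In \eqref{eq:TT} and \eqref{eq:FT}, the integrand is even in $y$ and of degree at most $6$. Each term in the expansion of $wF^2$ is even and of degree at most $6$ in each variable, except for $\frac14w\rho^2(x\cdot Sx)^2$ and its mirror image. For that term, integrating first in $y$ leaves a constant multiple of the quartic $(x\cdot Sx)^2$. So $m$ can be replaced by $\omega$ wherever the proof of Lemma \ref{lem:average} requires it.

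Squaring \eqref{eq:decomp} and using \eqref{eq:w}, we get
\begin{equation}\label{eq:square}
\iint w\,\Xi^2\,dm\,dm=\frac{4}{r(r+2)}\int|T|^2dm+2\Lambda,
\end{equation}
where $\Lambda=\iint w\,(T(x)\cdot y)(T(y)\cdot x)\,dm\,dm$. To bound $\Lambda$, let subscripts denote coordinates in $\R^r$, and define
\begin{gather*}
M_{ij}=\int T_ix_j\,dm,\qquad V_{ijkl}=\int T_ix_jx_kx_l\,dm,\\
E_{ijkl}=\delta_{jk}M_{il}+\delta_{jl}M_{ik}+\delta_{kl}M_{ij},\qquad U=V-\frac{E}{r+2}.
\end{gather*}
Let $[V,V']=\sum V_{ijkl}V'_{jikl}$, a symmetric bilinear form. Then $\Lambda=(r+4)[V,V]-\tr(M^2)$. Since $T(x)\perp x$, we have $\tr M=0$ and $\sum_iV_{ijil}=0$. Contracting indices gives
\[
[V,E]=\tr(M^2),\qquad [E,E]=2\|M\|^2+(r+4)\tr(M^2).
\]
Using $|\tr(M^2)|\le\|M\|^2$ and $[U,U]\le\|U\|^2$, we obtain
\[
\Lambda=(r+4)[U,U]-\frac{4\tr(M^2)+2(r+4)\|M\|^2}{(r+2)^2}\le(r+4)\|U\|^2 .
\]

For fixed $i$, the tensor $U_i=(U_{ijkl})_{j,k,l}$ is symmetric and traceless. The cubic $u_i(x)=\sum_{j,k,l}U_{ijkl}x_jx_kx_l$ therefore satisfies
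\[
\int T_iu_i\,dm=\|U_i\|^2,\qquad \int u_i^2\,dm=\omega[u_i^2]=\frac{6\|U_i\|^2}{r(r+2)(r+4)} .
\]
The Cauchy--Schwarz inequality gives $\|U_i\|^2\le\frac{6}{r(r+2)(r+4)}\int T_i^2\,dm$. Hence $\Lambda\le\frac{6}{r(r+2)}\int|T|^2dm$, and \eqref{eq:square} is at most $\frac{16}{r(r+2)}\int|T|^2dm$. Since $|T|\le|N|$, the claim \eqref{eq:finite} follows from \eqref{eq:energy}.

\subsection{Averaging over assets}

Multiply the support points of $m$ by independent random signs. This preserves the defining property of $m$. Assign the points to distinct assets chosen uniformly at random, and let every remaining asset be uncorrelated with all the others. Each outcome gives a matrix in $\Cor_n^\circ$. A principal submatrix of a tangent pair is again a tangent pair, so \eqref{eq:finite} holds for each outcome.

Let $\overline{s^2}$ and $\bar\kappa$ be the averages of $s_{ij}^2$ and $\kappa_{ij}$ over pairs. The random signs cancel the even part of each drift. Averaging \eqref{eq:finite} over the outcomes therefore gives
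\[
\overline{s^2}\;\frac{2(r-1)}{r(r+2)}\le\frac{16\,\bar\kappa}{r+2}\iint\rho^2\,dm\,dm=\frac{16\,\bar\kappa}{r(r+2)} .
\]
This is the stated inequality.

\subsection{The number of points}

We use limited independence to reduce the size of a cubature formula, as in Kuperberg (2006). For fixed $k$, one can define $L$ unbiased $k$-wise independent bits on a probability space with $O(L^{\lfloor k/2\rfloor})$ points (Alon, Babai and Itai, 1986). Take $6$-wise independent signs $\epsilon_1,\dots,\epsilon_{2r}$. Independently, take $3$-wise independent bits $z_1,\dots,z_r\in\{0,1\}$. Define random vectors in $\R^r$ by $\xi_i=\epsilon_i$ and $\xi_i'=z_i(\epsilon_i+\epsilon_{r+i})$. With $e_i$ the coordinate vectors, the measure
\[
\tfrac13\,\mathrm{Law}(\xi)+\tfrac23\,\mathrm{Law}(\xi')+4\sum_{i=1}^r\delta_{e_i}
\]
has $O(r^4)$ support points.

Every monomial of degree six with an odd exponent integrates to zero. For distinct $i,j,k$, the monomials $x_i^2x_j^2x_k^2$, $x_i^4x_j^2$ and $x_i^6$ have means $(1,1,1)$ under $\xi$ and $(1,4,16)$ under $\xi'$. Their integrals under the measure are thus $(1,3,15)$, as for a standard Gaussian vector. Weight the measure by $|x|^6$, project it radially to the sphere, and normalize. The result agrees with $\omega$ on homogeneous polynomials of degree six. Multiplying by powers of $|x|^2$ covers the lower even degrees. Hence $n_r=O(r^4)$. \qed

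\section{Proof of Proposition \ref{prop:circle}}\label{app:circle}

The law of $\theta_t$ is weakly continuous in $\theta_0$. As in Remark \ref{rem:feasible}, it suffices to obtain contradictions from singular initial matrices.

(i) The three angles $\arccos\rho_{ij}$ of a matrix in $\Cor_3$ are the sides of a spherical triangle. They satisfy the triangle inequalities, and their sum is at most $2\pi$. The same then holds for their expectations.

If $\theta_0=\pm\phi$ with $0<\phi<\pi$, then
\[
\E\arccos(\cos\theta_t)=\phi+t\lambda(-\sin\phi\cos\mu\pm\cos\phi\sin\mu)+o(t).
\]
Put $u=\frac{\sqrt3}{2}\lambda\cos\mu$ and $v=\frac12\lambda|\sin\mu|$. For $\phi\in\{\pi/3,2\pi/3\}$, the choice of sign makes the coefficient of $t$ equal to either of $-u\pm v$.

Suppose that couplings always exist. Start from the angles $(2\pi/3,2\pi/3,2\pi/3)$. The bound on the sum gives $3(-u+v)\le0$. Next start from $(\pi/3,\pi/3,2\pi/3)$. The triangle inequality gives $2(-u-v)\ge-u+v$. Thus $v\le u\le-3v$. Since $v\ge0$, this forces $u=v=0$, contradicting $\lambda>0$.

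(ii) The process $\cos\theta_t$ solves \eqref{eq:jacobi} with $\bar\rho=0$ and $\kappa=s^2/2$. It is $3$-extendable by \eqref{eq:aa}.

Suppose that it is $5$-extendable. On the unit sphere in $\R^3$, let $o$ be the north pole. Let $X,Y$ lie on the equator at a small distance $\gamma$ from each other. Let $x,y$ lie on the meridians through $X,Y$, at distance $\gamma$ from $o$. The distance $c$ between $x$ and $y$ satisfies $\sin(c/2)=\sin\gamma\,\sin(\gamma/2)$.

Start from the Gram matrix of these five points. Represent the random matrix at time $t$ by unit vectors with the same names, and write $|pq|$ for angular distance. The change in each distance has mean $O(t^2)$, because the angle reaches $0$ or $\pi$ with exponentially small probability. After division by $\sqrt t$, each change converges in law to $\mathcal N(0,s^2)$. Along a subsequence they converge jointly, to variables $\xi_{pq}$.

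The excess $D=|ox|+|xX|-|oX|$ is nonnegative and has mean $O(t^2)$. Let $\psi$ be the angle at $o$ between the arcs to $x$ and to $X$. The spherical law of cosines gives
\[
\sin|ox|\,\sin|oX|\,(1-\cos\psi)=\cos(|oX|-|ox|)-\cos|xX|\le D .
\]
Thus $\psi=O_{\mathbb P}(t)$, and the same holds for $y$ and $Y$. The angles $xoy$ and $XoY$ therefore differ by $o_{\mathbb P}(\sqrt t)$.

Now linearize the law of cosines. Since $|oX|=|oY|=\pi/2$ initially, the angle $XoY$ changes to first order exactly as $|XY|$ does. The triangle $xoy$ then gives
\[
\sin c\;\xi_{xy}=\sin\gamma\cos\gamma\,(1-\cos\gamma)(\xi_{ox}+\xi_{oy})+\sin^3\gamma\;\xi_{XY}.
\]
All four variables have $L^2$ norm $s>0$, so
\[
\sin c\le2\sin\gamma\cos\gamma\,(1-\cos\gamma)+\sin^3\gamma .
\]
As $\gamma\to0$, the left side is asymptotic to $\gamma^2$ and the right side to $2\gamma^3$. This is a contradiction for small $\gamma$. \qed

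\end{document}
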